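# A Bai–Yin Law for Itô Semimartingales: Extreme Eigenvalues of Large Realized Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extreme eigenvalues of the realized covariance matrix of $d$ assets observed $n$ times, when the spot covariance is an arbitrary adapted process between $aI$ and $bI$. The classical bounds on the largest eigenvalue survive, but the classical lower bound on the smallest one does not. For $d/n\to y>1$ we find the exact range of the smallest non-zero eigenvalue. For all $d$ and $n$ we find the worst-case order of every eigenvalue, in which the familiar exponent $2$ becomes $1+b/a$. A block-diagonal sector structure restores the exponent $2$ when $d<n$. When $d>n$ it leads to a second exact law, with a phase transition at $b/a=2$. We apply the results to the eigenvalue ratio estimator and to portfolio risk.

**Keywords:** high-frequency data, Bai–Yin law, smallest singular value, volatility feedback, block-diagonal covariance, number of factors

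## 1 Introduction

The large eigenvalues of a realized covariance matrix are used to count factors, and the small ones govern the stability of portfolios built from it. For i.i.d. entries with variance $a$ and finite fourth moment, Bai and Yin (1993) show that the extreme non-zero eigenvalues converge to $a(1\pm\sqrt y)^2$ as $d/n\to y$. Aït-Sahalia and Xiu (2015, Section 3.2) note that they know of no counterpart for semimartingales. For this reason they give up the eigenvalue ratio estimator of Ahn and Horenstein (2013) in favor of a penalized criterion.

This paper develops that missing theory, which turns out to differ from the classical one. We only require the spot covariance to be adapted and to lie between $aI$ and $bI$, and we write $\kappa=b/a$. In particular, volatility may respond to past realized covariances, as in Noureldin, Shephard, and Sheppard (2012). Such feedback can push the smallest non-zero eigenvalue below $a(1-\sqrt y)^2$ for every $y\ne1$ and every $\kappa>1$, although every spot variance is at least $a$.

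The table gives the worst case for this eigenvalue. The first row follows from known results, and the other two are proved here.

| Volatility | Order as $y\uparrow1$ | Order as $y\downarrow1$ | Exact value for $y>1$ |
|---|---|---|---|
| Independent of the shocks | $(1-y)^2$ | $(y-1)^2$ | $a(\sqrt y-1)^2$ |
| Adapted, block diagonal | $(1-y)^2$ | $(y-1)^{\max(2,\kappa)}$, with a logarithm at $\kappa=2$ | $aL^B_\kappa(y)$, see (4) |
| Adapted, unrestricted | $(1-y)^{1+\kappa}$ | $(y-1)^{1+\kappa}$ | $aL_\kappa(y)$, see (3) |

The closest earlier result is Theorem 2.1 of Koike (2023). It bounds the largest eigenvalue up to an unspecified constant under general adapted volatility, sharpening Christensen, Nielsen, and Podolskij (2023). It does not locate either edge, and gives no lower bound unless $d/n$ is small. Zheng and Li (2011), Heinrich and Podolskij (2014), and Mei, Wang, and Yao (2023) obtain limiting spectral distributions when the volatility is a scalar process times a fixed matrix, or the increments are independent. Pelger (2019) and Koike (2023) use ratio statistics that are perturbed by a tuning sequence.

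Our paper is also related to the literature on smallest singular values. For independent entries, Rudelson and Vershynin (2009) prove the finite-sample bound with exponent 2. Manikantan and Bhattacharjee (2026) study a different kind of adaptivity, the selection of one among several Gaussian vectors. Our extremal model has the same first-order profile as the triangular matrices that realize the Muttalib–Borodin ensemble (Cheliotis, 2018; Forrester and Wang, 2017). The function maximized in (3) is the map that Claeys and Romano (2014) use for that ensemble. What is new, to our knowledge, is that it is extremal among all adapted volatilities.

The proofs borrow several tools. Lemma 1(i) is a convex comparison in the spirit of Hajek (1985). Lemma 3 uses the barrier method of Batson, Spielman, and Srivastava (2012) and Srivastava and Vershynin (2013). Lemma 4 uses the regularity shifts of Chafaï and Tikhomirov (2018). Lemma 6 extends to adapted volatility an equation known for independent columns (Wagner, Couillet, Debbah, and Slock, 2012), using random characteristics as in von Soosten and Warzel (2019). The holomorphic iteration in Lemma 7 follows an idea of Helton, Rashid Far, and Speicher (2007).

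Section 2 gives the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Model Setup and Assumptions

For a symmetric matrix $M$, we write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for its eigenvalues, $M^+$ for its pseudo-inverse, and $M_+$ for its positive part. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive-semidefinite order. Positive constants $K$ and $c$ may differ between occurrences.

On a filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with a Brownian motion $W$, consider the $d$-dimensional process

$$Z_t=\int_0^tf_s\,ds+\int_0^t\gamma_s\,dW_s,\qquad g_s=\gamma_s\gamma_s^\top. \tag{1}$$

It is observed at $t_i=i/n$, $0\le i\le n$, and its law may change with $n$. Let $\mathcal Z$ be the $d\times n$ matrix of the increments $\Delta_i^nZ=Z_{t_i}-Z_{t_{i-1}}$. The realized covariance matrix is $S=\mathcal Z\mathcal Z^\top$.

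**Assumption 1.** *The processes $f$ and $\gamma$ are progressively measurable. For constants $0<a\le b$ and $K_0$,*

$$aI\preceq g_s\preceq bI\quad(0\le s\le1),\qquad \int_0^1f_s^\top g_s^{-1}f_s\,ds\le K_0 .$$

The drift condition bounds the maximal Sharpe ratio, as in arbitrage pricing theory. The dynamics of $g$ and its dependence on $W$ are unrestricted.

One example plays a central role. Let $P_i$ be the orthogonal projection onto the span of the first $i$ increments, and let $Q_i=I-P_i$. For $w_0,w_1\in[a,b]$, the *feedback model* has $f=0$ and

$$g_s=w_0Q_i+w_1P_i,\qquad t_i\le s<t_{i+1}. \tag{2}$$

With $(w_0,w_1)=(a,b)$ this is a stylized form of volatility clustering: portfolios that have not yet moved stay calm.

The next assumption is a spot version of the sector structure that Aït-Sahalia and Xiu (2015) impose on the integrated residual covariance.

**Assumption 2.** *All $g_s$ are block diagonal with respect to one deterministic partition, whose largest block has size $m_d=o(d)$.*

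The applications concern a factor model.

**Assumption 3.** *Log prices are $Y=\beta X+Z$, where $\beta$ is a deterministic $d\times r$ matrix and $r\ge1$ is fixed. For some deterministic $\Gamma_0\succeq I$, the stacked process $(X,\Gamma_0^{-1/2}Z)$ satisfies Assumption 1.*

Neither $\beta$ nor $\Gamma_0$ has to be bounded. Thus $\kappa$ measures the variation of the covariance over time, rather than its condition number.

## 3 Econometric Analysis

### 3.1 Finite-Sample Bounds

Let $N=\max(d,n)$. For $1\le k\le\min(d,n)$, put

$$\nu=N-k+1,\qquad \underline\lambda_k=\frac Nn\Big(\frac\nu N\Big)^{1+\kappa}.$$

**Theorem 1.** *(i) Under Assumption 1, there are $K,c>0$, depending only on $\kappa$ and $K_0$, such that for all $d,n,k$ and $0<\epsilon\le c$,*

$$\mathbb P\big(\lambda_k(S)\le\epsilon a\underline\lambda_k\big)\le K\epsilon^ce^{-c\nu}.$$

*(ii) In model (2) with $(w_0,w_1)=(a,b)$, for every $\delta>0$ there is $K$, depending only on $\kappa$ and $\delta$, such that $\mathbb P(\lambda_k(S)\le Ka\underline\lambda_k)\ge1-\delta$ for all $d,n,k$.*

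When $d=n$, the smallest eigenvalue can therefore be of order $n^{-1-\kappa}$, compared with $n^{-2}$ for i.i.d. data.

The loss is caused by feedback. If $f=0$ and $\gamma$ is independent of $W$, then $\mathcal Z$ is distributed as $\sqrt{a/n}$ times a standard Gaussian matrix plus an independent matrix. Adding an independent matrix stochastically increases each singular value of a Gaussian matrix (Banks, Garza-Vargas, Kulkarni, and Srivastava, 2024, Corollary 1.16 of the arXiv version). This gives the first row of the table.

### 3.2 The Edges of the Spectrum

For $y>1$ and $\theta>0$, define

$$L_\theta(y)=\max_{0\le u\le y-1}u\Big(1-\frac1{y-u}\Big)^\theta. \tag{3}$$

The maximizer is $u=\frac12\big(2y-1+\theta-\sqrt{(\theta-1)^2+4\theta y}\big)$. The function $L_\theta(y)$ is strictly decreasing in $\theta$, and $L_1(y)=(\sqrt y-1)^2$.

**Theorem 2.** *Suppose Assumption 1 holds and $d/n\to y\in(0,\infty)$.*

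*(i) Almost surely, all limit points of $\lambda_1(S)$ lie in $[a(1+\sqrt y)^2,\ b(1+\sqrt y)^2]$.*

*(ii) If $y>1$, then almost surely all limit points of $\lambda_n(S)$ lie in $[aL_\kappa(y),\ bL_{1/\kappa}(y)]$.*

*(iii) Every point of either interval is the limit in some model. In particular, $\lambda_n(S)\to w_0L_{w_1/w_0}(y)$ almost surely in model (2) when $y>1$.*

For $\kappa>1$, the interval in (ii) extends beyond the classical one at both ends. Rapid changes in volatility are not needed for this. The proof shows that $aL_\kappa(y)$ is approached arbitrarily closely when $g$ is revised only a fixed number of times.

### 3.3 Block-Diagonal Volatility

For $y>1$, define

$$L_\kappa^B(y)=\frac y{1+v}-\frac1v,\quad\text{where } v>0 \text{ solves }\ \int_0^1\Big(\frac{vs^{\kappa-1}}{1+vs^{\kappa-1}}\Big)^2ds=\frac1y. \tag{4}$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\kappa>1$, and $d/n\to y\in(0,\infty)$.*

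*(i) If $y>1$, then $\liminf\lambda_n(S)\ge aL^B_\kappa(y)$ almost surely. Moreover $L_\kappa^B(y)<(\sqrt y-1)^2$, and as $y\downarrow1$,*

$$L^B_\kappa(y)\asymp\begin{cases}(y-1)^2,&\kappa<2,\\ (y-1)^2/|\log(y-1)|,&\kappa=2,\\ (y-1)^\kappa,&\kappa>2.\end{cases}$$

*(ii) If $y<1$, then $\liminf\lambda_d(S)\ge ca(1-y)^2$ almost surely, where $c>0$ depends only on $\kappa$.*

*(iii) Take any such partitions with $o(d)$ blocks. For $y>1$, some model has $\lambda_n(S)\to aL_\kappa^B(y)$ almost surely. For $y<1$, some model has $\limsup\lambda_d(S)<a(1-\sqrt y)^2$ almost surely.*

With fewer assets than observations, the sector structure thus restores the classical order, though not the classical constant. With more assets than observations, it restores the order exactly when $\kappa<2$. For $y=2$ and $\kappa=3$, the last column of the table is approximately $0.172a$, $0.064a$, and $0.021a$.

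### 3.4 The Number of Factors and Portfolio Risk

Let $\widehat\Sigma$ and $\Sigma$ be the realized and integrated covariance matrices of $Y$. For $r\le r_{\max}<\min(d,n)$, the eigenvalue ratio estimator is

$$\widehat r=\arg\max_{1\le j\le r_{\max}}\lambda_j(\widehat\Sigma)/\lambda_{j+1}(\widehat\Sigma).$$

Write $\pi_j=\lambda_j(\beta^\top\beta)$ and $\omega=\|\Gamma_0\|+\operatorname{tr}\Gamma_0/n$.

**Theorem 4.** *Suppose Assumption 3 holds and $d,n\to\infty$.*

*(i) We have $\mathbb P(\widehat r=r)\to1$, provided that $\pi_r>0$ and*

$$\max_{j<r}\frac{\pi_j}{\pi_{j+1}}+\frac{\omega}{(N/n)(1-r_{\max}/N)^{1+\kappa}}=o\Big(\frac{\pi_r}\omega\Big). \tag{5}$$

*(ii) If $d\le n$, then*

$$\sup_{w\ne0}\frac{w^\top\Sigma w}{w^\top\widehat\Sigma w}=O_p\Big(\Big(\frac n{n-d+1}\Big)^{1+\kappa}\Big).$$

*If the stacked process also satisfies Assumption 2 and $d/n\to y\in(0,1)$, the limit superior of the left side is almost surely at most $K(1-y)^{-2}$, with $K$ depending only on $\kappa$.*

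Suppose the factors are pervasive, so that $\pi_j\asymp d$, and $\Gamma_0$ has bounded entries and blocks of size at most $m_d$. If $r_{\max}/N$ is bounded away from one, then (5) holds as soon as $m_d=o(\sqrt d)$. This is the identification condition of Aït-Sahalia and Xiu (2015). If $d/n$ is bounded away from one, we can take $r_{\max}=\min(d,n)-1$, so that nothing is left to tune.

Part (ii) bounds the extent to which in-sample risk can understate true risk. Its first rate is attained, by Theorem 1(ii).

## 4 Conclusion

Volatility feedback leaves the classical bounds at the top of the realized spectrum intact and changes the law at the bottom. The size of the change is set by the ratio $b/a$ and by the cross-sectional structure of the volatility.

For $y<1$ we have determined the order of the worst case but not its exact constant. Jumps and microstructure noise are not covered. The extremal models show what the assumptions allow, and we do not claim that market data attain them.

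## References

Ahn, S. C., and A. R. Horenstein (2013): "Eigenvalue Ratio Test for the Number of Factors," *Econometrica*, 81.

Aït-Sahalia, Y., and D. Xiu (2015): "Principal Component Estimation of a Large Covariance Matrix with High-Frequency Data," working paper.

Bai, Z. D., and Y. Q. Yin (1993): "Limit of the Smallest Eigenvalue of a Large Dimensional Sample Covariance Matrix," *Annals of Probability*, 21.

Banks, J., J. Garza-Vargas, A. Kulkarni, and N. Srivastava (2024): "Overlaps, Eigenvalue Gaps, and Pseudospectrum under Real Ginibre and Absolutely Continuous Perturbations," *Annales de l'IHP (B)*, 60; arXiv:2005.08930.

Batson, J., D. Spielman, and N. Srivastava (2012): "Twice-Ramanujan Sparsifiers," *SIAM Journal on Computing*, 41.

Chafaï, D., and K. Tikhomirov (2018): "On the Convergence of the Extremal Eigenvalues of Empirical Covariance Matrices with Dependence," *Probability Theory and Related Fields*, 170.

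Cheliotis, D. (2018): "Triangular Random Matrices and Biorthogonal Ensembles," *Statistics and Probability Letters*, 134.

Christensen, K., M. S. Nielsen, and M. Podolskij (2023): "High-Dimensional Estimation of Quadratic Variation Based on Penalized Realized Variance," *Statistical Inference for Stochastic Processes*, 26.

Claeys, T., and S. Romano (2014): "Biorthogonal Ensembles with Two-Particle Interactions," *Nonlinearity*, 27.

Forrester, P. J., and D. Wang (2017): "Muttalib–Borodin Ensembles in Random Matrix Theory: Realisations and Correlation Functions," *Electronic Journal of Probability*, 22.

Gordon, Y. (1985): "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics*, 50.

Hajek, B. (1985): "Mean Stochastic Comparison of Diffusions," *Zeitschrift für Wahrscheinlichkeitstheorie*, 68.

Heinrich, C., and M. Podolskij (2014): "On Spectral Distribution of High Dimensional Covariation Matrices," preprint.

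Helton, J. W., R. Rashid Far, and R. Speicher (2007): "Operator-Valued Semicircular Elements: Solving a Quadratic Matrix Equation with Positivity Constraints," *International Mathematics Research Notices*.

Koike, Y. (2023): "Spectral Norm Bounds for High-Dimensional Realized Covariance Matrices and Application to Weak Factor Models," arXiv:2310.06073.

Manikantan, S., and A. Bhattacharjee (2026): "Adaptive Random Matrices in Gaussian Bandits: Spectral Universality and Selection-Induced Outliers," arXiv:2609.30321.

Mei, T., C. Wang, and J. Yao (2023): "On Singular Values of Data Matrices with General Independent Columns," *Annals of Statistics*, 51.

Noureldin, D., N. Shephard, and K. Sheppard (2012): "Multivariate High-Frequency-Based Volatility (HEAVY) Models," *Journal of Applied Econometrics*, 27.

Pelger, M. (2019): "Large-Dimensional Factor Modeling Based on High-Frequency Observations," *Journal of Econometrics*, 208.

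Rudelson, M., and R. Vershynin (2009): "Smallest Singular Value of a Random Rectangular Matrix," *Communications on Pure and Applied Mathematics*, 62.

Srivastava, N., and R. Vershynin (2013): "Covariance Estimation for Distributions with $2+\varepsilon$ Moments," *Annals of Probability*, 41.

von Soosten, P., and S. Warzel (2019): "Random Characteristics for Wigner Matrices," *Electronic Communications in Probability*, 24.

Wagner, S., R. Couillet, M. Debbah, and D. Slock (2012): "Large System Analysis of Linear Precoding in Correlated MISO Broadcast Channels under Limited Feedback," *IEEE Transactions on Information Theory*, 58.

Zheng, X., and Y. Li (2011): "On the Estimation of Integrated Covariance Matrices of High Dimensional Diffusion Processes," *Annals of Statistics*, 39.

## Appendix A Mathematical Proofs

### Appendix A.1 Preliminary Results

By scaling, we take $a=1$ and $b=\kappa$ unless stated otherwise.

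We also take $f=0$. Indeed, Girsanov's theorem gives a measure $\mathbb Q$ under which $Z$ is a martingale with the same $g$, and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{K_0}$. Hence $\mathbb P(E)\le e^{K_0/2}\mathbb Q(E)^{1/2}$ for every event $E$, which preserves the form of Theorem 1(i). It also preserves our almost sure statements. These are deduced pathwise, through the Borel–Cantelli lemma, from countably many sequences of events whose failure probabilities are $O(n^{-p})$ for every $p$.

Write

$$x_i=\sqrt n\,\Delta_i^nZ,\quad A_i=\sum_{j\le i}x_jx_j^\top,\quad S_i=A_i/n,\quad H_i=S_i^+,\quad C_i=n\int_{t_i}^{t_{i+1}}g_s\,ds .$$

At step $i$ we abbreviate $x=x_{i+1}$ and $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{t_i})$, and set

$$\rho_i=\|Q_ix\|^2,\qquad \varepsilon_i(M)=x^\top Mx-\operatorname{tr}(C_iM).$$

**Lemma 1.** *Let $M$ be symmetric and $\mathcal F_{t_i}$-measurable, and let $\xi$ be a standard Gaussian vector.*

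*(i) In the convex order, $\mathcal Z$ is dominated by $\sqrt{\kappa/n}$ times a standard Gaussian matrix. Conditionally on $\mathcal F_{t_i}$, $x$ is dominated by $\sqrt\kappa\xi$, and $\varepsilon_i(M)$ by $\kappa(\xi^\top M\xi-\operatorname{tr}M)$.*

*(ii) If $M\succeq0$, then $\mathbb E_i\exp(-x^\top Mx)\le\det(I+2\kappa M)^{-1/(2\kappa)}$.*

*Proof.* (i) Let $Z'=\int(\kappa I-g)^{1/2}dW'$, where $W'$ is a Brownian motion independent of $\mathcal F$. By Lévy's theorem, $(Z+Z')/\sqrt\kappa$ is a Brownian motion in the joint filtration. Given $\mathcal F$, the scaled increment $x'$ of $Z'$ is centered with covariance $\kappa I-C_i$. So $\mathcal Z$, $x$, and $\varepsilon_i(M)$ are the conditional expectations, given $\mathcal F$, of $\mathcal Z+\mathcal Z'$, $x+x'$, and $(x+x')^\top M(x+x')-\kappa\operatorname{tr}M$. Apply Jensen's inequality.

(ii) Rescale the sampling interval to $[0,1]$, and let $x(t)$ be the running scaled increment. The matrix $M_t=2M(I+2\kappa(1-t)M)^{-1}$ satisfies $\dot M_t=\kappa M_t^2$. By Itô's formula, the process

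$$\exp\Big(-\tfrac12x(t)^\top M_tx(t)+\tfrac12\int_0^t\operatorname{tr}M_s\,ds\Big)$$

has relative drift $\frac12x(t)^\top M_t(g-\kappa I)M_tx(t)+\frac12\operatorname{tr}(M_t(I-g))\le0$. It is therefore a supermartingale. Finally, $\int_0^1\operatorname{tr}M_s\,ds=\kappa^{-1}\log\det(I+2\kappa M)$. □

By part (i) and the Gaussian moment generating function, $\varepsilon_i(M)$ has conditional mean zero and conditional $L^p$ norm at most $K_p\|M\|_F$. Moreover,

$$\mathbb P\big(|\varepsilon_i(M)|>u\mid\mathcal F_{t_i}\big)\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big). \tag{A.1}$$

In particular, for adapted $M_i$, almost surely $\varepsilon_i(M_i)=o(n)$ uniformly over those $i<n$ with $\|M_i\|_F\le K\sqrt n$.

A standard Gaussian $d\times n$ matrix $\Xi$ satisfies $\mathbb E\|\Gamma^{1/2}\Xi\|\le\sqrt{n\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma}$ for $\Gamma\succeq0$ (Gordon, 1985). Gaussian concentration and part (i), applied to $\exp(s\|\cdot\|)$, then give

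$$\mathbb P\big(\|\mathcal Z\|>\sqrt\kappa(1+\sqrt{d/n}+u)\big)\le e^{-nu^2/2}. \tag{A.2}$$

By part (ii), $\rho_i>0$ almost surely for $i<d$, so $S_i$ has rank $\min(i,d)$. For $i<d$ and $0<z<\lambda_i(S_i)$, with $\lambda_0=\infty$, put $R_i(z)=P_i(S_i-z)^{-1}=\sum_{k\ge1}z^{k-1}H_i^k$. The rank-one determinant formula gives

$$\Theta_i(z):=-z\frac{\det(S_{i+1}-z)}{\det(S_i-z)}=\frac{\rho_i}n-z-\frac znx^\top R_i(z)x. \tag{A.3}$$

For a power series $q(z)=\sum_{k\ge1}q_kz^k$, define $\Phi_k$ by $\sum_k\Phi_k(q)z^k=zq'(z)/(1-q(z))$. Each $\Phi_k$ is a polynomial in $q_1,\dots,q_k$ with non-negative coefficients. Since $\Theta_i(z)/\Theta_i(0)=\det(I-zH_{i+1})/\det(I-zH_i)$, logarithmic differentiation yields

$$\operatorname{tr}H_{i+1}^k-\operatorname{tr}H_i^k=\Phi_k(q),\qquad q_l=\big(n1_{\{l=1\}}+x^\top H_i^lx\big)/\rho_i. \tag{A.4}$$

### Appendix A.2 Proof of Theorem 1

We need two lemmas.

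**Lemma 2.** *For $1\le k\le\min(d,n)$, $\nu=d-k+1$, and $\Lambda>0$,*

$$\mathbb P\big(\max\{\nu\|A_k^+\|,\ \operatorname{tr}A_k^+\}\ge\Lambda(d/\nu)^\kappa\big)\le(K/\Lambda)^{\nu/(16\kappa)}.$$

*Proof.* Let $\xi_1,\dots,\xi_k$ be i.i.d. standard normal and independent of $\mathcal F$. In this proof, conditioning at step $i$ includes $\xi_1,\dots,\xi_i$. Let $w_i$ be the shortest vector with $x_j^\top w_i=\xi_j$ for $j\le i$. Then $w_{i+1}=w_i+(\xi_{i+1}-w_i^\top x)Q_ix/\rho_i$, and hence

$$\ell_i:=\log\frac{1+\kappa\|w_{i+1}\|^2}{1+\kappa\|w_i\|^2}=\log\Big(1+\frac{\kappa\zeta^2}{\rho_i}\Big),\qquad\zeta=\frac{\xi_{i+1}-w_i^\top x}{\sqrt{1+\kappa\|w_i\|^2}}.$$

By Lemma 1(i), $\zeta$ is conditionally dominated in the convex order by $N(0,1)$. Put $m=d-i\ge\nu$. The Markov and Cauchy–Schwarz inequalities and Lemma 1(ii) give, for $l\ge0$,

$$\mathbb P_i(\ell_i>l)\le\big(\mathbb E_ie^{\zeta^2/4}\big)^{1/2}\big(\mathbb E_ie^{-(e^l-1)\rho_i/(4\kappa)}\big)^{1/2}\le2\Big(\frac{1+e^l}2\Big)^{-m/(4\kappa)}\le2e^{-ml/(8\kappa)}.$$

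With $p=\nu/(16\kappa)$, it follows that $\mathbb E_i\ell_i\le K/m$ and $\mathbb E_i\ell_i^2e^{p\ell_i}\le K/m^2$.

We need the leading constant in the mean. For $m\ge16\kappa$, Lemma 1(ii) gives $\mathbb E_i\rho_i^{-4}\le\frac16\int_0^\infty s^3(1+2\kappa s)^{-m/(2\kappa)}ds\le(2/m)^4$. Also $(m-\rho_i)_+\le|\varepsilon_i(Q_i)|$, whose conditional $L^2$ norm is at most $K\sqrt m$. By Hölder's inequality,

$$\mathbb E_i\ell_i\le\frac\kappa m+\frac\kappa m\,\mathbb E_i\frac{\zeta^2(m-\rho_i)_+}{\rho_i}\le\frac\kappa m+\frac K{m^{3/2}}.$$

After increasing $K$, the final bound also holds for $m<16\kappa$. Therefore $\mathbb E_ie^{p\ell_i}\le\exp(p\kappa/m+Kpm^{-3/2}+Kp^2m^{-2})$. Multiplying over $\nu\le m\le d$ gives

$$\mathbb E\|w_k\|^{2p}\le\big(K(d/\nu)^\kappa\big)^p.$$

Given $\mathcal F$, $\|w_k\|^2$ is distributed as $\sum_j\mu_j\xi_j^2$, where the $\mu_j$ are the non-zero eigenvalues of $A_k^+$. Its $p$th moment is at least $\|A_k^+\|^p\,\mathbb E|\xi_1|^{2p}\ge(cp\|A_k^+\|)^p$. By Jensen's inequality and concavity of the logarithm, it is also at least $(e^{\mathbb E\log\xi_1^2}\operatorname{tr}A_k^+)^p$. Markov's inequality completes the proof. □

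**Lemma 3.** *Let $j<n$, $\phi\ge1$, $0<\sigma\le1$, and $z_0<0$. With probability at least $1-(K\sigma^{1/(2\kappa)})^{(n-j)/2}$, the inequality $\operatorname{tr}(A_j-z_0)^{-1}\le2\phi$ implies*

$$\lambda_d(A_n)>z_0+\sigma^2(n-j)/(20\phi).$$

*Proof.* Starting from $z_0$, we maintain an adapted barrier $z$ such that $R=(A_i-z)^{-1}$ is positive definite and $\operatorname{tr}R\le2\phi$. Call step $i$ good if $x^\top R^2x\ge\sigma\operatorname{tr}R^2$ and $x^\top Rx\le2\phi/\sigma$. By Lemma 1(ii) and Markov's inequality, a step fails to be good with conditional probability at most $e(1+2\kappa/\sigma)^{-1/(2\kappa)}+\kappa\sigma\le K\sigma^{1/(2\kappa)}$. At such a step we keep $z$, and the trace does not increase.

At a good step we raise $z$ by $\delta=\sigma^2/(10\phi)$. Since $\delta\|R\|\le1/2$, the matrix $\tilde R=(A_i-z-\delta)^{-1}$ satisfies $R\preceq\tilde R\preceq2R$, and it commutes with $R$. By the Sherman–Morrison formula, the new trace is

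$$\operatorname{tr}\tilde R-\frac{x^\top\tilde R^2x}{1+x^\top\tilde Rx}\le\operatorname{tr}R+2\delta\operatorname{tr}R^2-\frac{\sigma\operatorname{tr}R^2}{5\phi/\sigma}=\operatorname{tr}R.$$

A union bound over subsets of steps shows that at least half of the steps are good with the stated probability. □

*Proof of Theorem 1(i).* If $d\ge n$, use $\lambda_k(S)\ge1/(n\|A_k^+\|)$ and Lemma 2.

If $d<n$, discarding coordinates can only lower $\lambda_k$, so we may assume $k=d$. Then $\nu=n-d+1\ge2$. For $\sigma\le1$ and $\Lambda\ge K$, put

$$\eta=\sigma^2/80,\quad\phi=\Lambda\big(n/(\eta\nu)\big)^\kappa,\quad j=\max(d-\lfloor\eta\nu\rfloor,0),\quad z_0=-\eta\nu/\phi.$$

If $\operatorname{tr}A_j^+\le\phi$, then $\operatorname{tr}(A_j-z_0)^{-1}\le2\phi$. As $n-j\ge\nu/2$, Lemmas 2 and 3 give

$$\mathbb P\big(\lambda_d(S)\le\eta^{1+\kappa}\underline\lambda_d/\Lambda\big)\le(K/\Lambda)^{\max(1,\eta\nu)/(16\kappa)}+(K\sigma^{1/(2\kappa)})^{\nu/4}.$$

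Let $\epsilon$ be small. Taking $\sigma$ to be a small constant and $\Lambda=\eta^{1+\kappa}/\epsilon$ bounds the probability in the theorem by $2e^{-c\nu}$. Taking $\Lambda=\epsilon^{-1/2}$ and $\eta^{1+\kappa}=\epsilon^{1/2}$ bounds it by $K\epsilon^c$. The geometric mean of these bounds has the required form. □

*Proof of Theorem 1(ii).* Let $m=J\nu$ for a large integer $J$. If $d<2m$, then $N\le d+\nu\le(2J+1)\nu$, and (A.2) suffices. So assume $d\ge2m$. Then $N\le2d$ and $d-m\le n$.

Put $T_i=1+\kappa\operatorname{tr}A_i^+$. By (A.4), $T_{i+1}=T_i(1+V_i)$ with $V_i=\kappa(1+x^\top A_i^+x)/(T_i\rho_i)$. In model (2), $\rho_i$ is conditionally $\chi^2_{d-i}$ and independent of $P_ix$. Thus $\mathbb E_iV_i=\kappa/(d-i-2)$ and $\mathbb E_iV_i^2\le K/(d-i)^2$ for $d-i\ge5$. Splitting $\sum\log(1+V_i)$ into its predictable and martingale parts gives

$$\mathbb E\big(\log T_{d-l}-\kappa\log(d/l)\big)^2\le K/l,\qquad l\in\{m,2m\}.$$

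Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A_{d-m}^+$. By the last display and Lemma 2, there is $K_1$, independent of $J$, such that with probability at least $1-K/J$,

$$T_{d-m}\ge0.9(d/m)^\kappa,\qquad T_{d-2m}\le0.6(d/m)^\kappa,\qquad\mu_1\le K_1(d/m)^\kappa/m .$$

Cauchy interlacing for the Gram matrices gives

$$\frac{0.3}\kappa(d/m)^\kappa\le\operatorname{tr}A_{d-m}^+-\operatorname{tr}A_{d-2m}^+\le\sum_{l\le m}\mu_l\le\nu\mu_1+m\mu_\nu.$$

For $J\ge10\kappa K_1$, this implies $\mu_\nu\ge(d/m)^\kappa/(5\kappa m)$. The matrix $A_n-A_{d-m}$ has rank at most $n-d+m$, so

$$\lambda_k(A_n)\le\lambda_{k-n+d-m}(A_{d-m})=1/\mu_{n-k+1}\le1/\mu_\nu\le5\kappa2^\kappa J^{1+\kappa}\,n\underline\lambda_k .$$

Choose $J$ so that also $K/J\le\delta$. □

### Appendix A.3 Proof of Theorem 2

Until the proof of part (i), let $y>1$. By Theorem 1, (A.2), and interlacing, there is a constant $K_*$ such that almost surely, for large $n$,

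$$\text{all non-zero eigenvalues of } S_1,\dots,S_n \text{ lie in } [1/K_*,K_*]. \tag{A.5}$$

All $o(1)$ terms below are almost sure and uniform in $i$. For an integer $p$, define the following truncated proxy for $\Theta_i$, which decreases in $z>0$:

$$G_{i,p}(z)=\frac1n\operatorname{tr}(C_iQ_i)-z-\sum_{k=1}^p\frac{z^k}n\operatorname{tr}(C_iH_i^k).$$

The next lemma turns bounds on these averages into a bound on the single smallest eigenvalue. Lemmas 4 and 5 do not use the normalization $a=1$.

**Lemma 4.** *Suppose $P_iC_iP_i\preceq wP_i$ for all $i$. Let $h$ be continuous and positive on $[0,1]$, and let $z(t)>0$ satisfy $\dot z/z=-w/h$. If $G_{i,p}(z(t_i))\ge h(t_i)-o(1)$ for every fixed $p$, then $\liminf\lambda_n(S)\ge z(1)$.*

*Proof.* Let $\psi_i(z)=\operatorname{tr}R_i(z)/n$, so that $\psi_i'(z)=\operatorname{tr}R_i(z)^2/n$. Fix $\Lambda\ge4K_*^2$. We construct adapted barriers $z_i<\lambda_i(S_i)$ with $\psi_i'(z_i)\le\Lambda$, starting from $z_0=z(0)$.

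Given $z_i$, put $\tilde z_i=z_i\,z(t_{i+1})/z(t_i)$. If $\tilde z_i<\lambda_{i+1}(S_{i+1})$, let $z_{i+1}$ be the largest $z\in(0,\tilde z_i]$ with $\psi_{i+1}'(z)\le\Lambda$, and put $\delta_i=\tilde z_i-z_{i+1}$. Stop if this is impossible. Under (A.5), $\psi_{i+1}'\le\Lambda$ on $(0,1/(2K_*)]$. So the required $z$ exists, and $c\le z_i\le z(t_i)$ with $c$ independent of $\Lambda$.

For $\lambda>z$, we have $(z/\lambda)^p/(\lambda-z)\le z/(p(\lambda-z)^2)$. The terms omitted from $G_{i,p}(z_i)$ therefore total at most $K\Lambda/p$. By (A.1) and (A.3), $\Theta_i(z_i)\ge G_{i,p}(z(t_i))-K\Lambda/p-o(1)$. Since $p$ is arbitrary,

$$\Theta_i(z_i)\ge h(t_i)/(1+\epsilon_n),$$

where $\epsilon_n\to0$ does not depend on $i$. In particular $\Theta_i(z_i)>0$. By (A.3) and interlacing, the number of eigenvalues above $z_i$ increases by one at step $i$. Hence $z_i<\lambda_{i+1}(S_{i+1})$, and the construction never stops.

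Put $e_i=\varepsilon_i(R_i(z_i)^2)/n$, with $e_i=0$ after a stop. The Sherman–Morrison formula gives

$$n\big(\psi_{i+1}(z_i)-\psi_i(z_i)\big)=\frac{z_ix^\top R_i(z_i)^2x+\rho_i/z_i}{n\Theta_i(z_i)}-\frac1{z_i}\le(1+\epsilon_n)\frac{z_i\,(w\psi_i'(z_i)+e_i)}{h(t_i)}+K,$$

with $K$ independent of $\Lambda$.

Next, $z_i-\tilde z_i=(1+o(1))z_iw/(nh(t_i))$. By interlacing and $\|R_i(z_i)\|\le\sqrt{\Lambda n}$,

$$\psi_{i+1}'(\tilde z_i)\ge\psi_i'(\tilde z_i)\ge(1-o(1))\psi_i'(z_i).$$

Moving from $z_i$ to $\tilde z_i$ thus cancels the term containing $\psi_i'(z_i)$, up to $o(1)$. The further move to $z_{i+1}$ lowers $\psi_{i+1}$ by at least $\Lambda\delta_i$. Summing over $i$ gives

$$0\le\psi_n(z_n)\le K+o(1)-\Lambda\sum_i\delta_i+\frac{1+\epsilon_n}n\sum_i\frac{z_ie_i}{h(t_i)}.$$

The last sum is a martingale whose increments have bounded moments of every order, because $\|R_i(z_i)^2\|_F\le\Lambda n$. By Burkholder's inequality it is $o(n)$. Therefore $\lambda_n(S)>z_n\ge z(1)-\sum_i\delta_i\ge z(1)-(K+o(1))/\Lambda$. Let $\Lambda\to\infty$. □

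We use an elementary fact about power series. Let $\varphi$ have non-negative coefficients with $\varphi(0)>0$, and let $U=\sum_{k\ge1}u_kz^k$ be the formal solution of $U=z\varphi(U)$. Iterating this equation from $U=0$ produces series that increase coefficientwise to $U$. Consequently, for $z>0$,

$$z=u/\varphi(u)\ \Rightarrow\ U(z)\le u,\qquad\qquad U(z)<\infty\ \Rightarrow\ z=U(z)/\varphi(U(z)). \tag{A.6}$$

In particular, the radius of convergence of $U$ is $\sup_uu/\varphi(u)$.

For $\theta>0$ and $0\le t\le1$, apply this to

$$\varphi_t(u)=\Big(\frac{y-u}{y-t-u}\Big)^\theta,$$

whose logarithm has non-negative coefficients. Write $U(t,z)=\sum_ku_k(t)z^k$ for the solution. Differentiating $\log z=\log U-\log\varphi_t(U)$ in $t$ and in $z$ gives $\partial_tU=\theta z\,\partial_zU/(y-t-U)$. In terms of coefficients,

$$\dot u_k(t)=\theta\,\Phi_k\big(u(t)/(y-t)\big),\qquad u_k(0)=1_{\{k=1\}}. \tag{A.7}$$

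**Lemma 5.** *Let $\hat u_k(i)=1_{\{k=1\}}+\theta\operatorname{tr}H_i^k/n$, and fix $k$.*

*(i) If $\operatorname{tr}(C_iQ_i)\ge d-i$ and $P_iC_iP_i\preceq\theta P_i$ for all $i$, then $\hat u_k(i)\le u_k(t_i)+o(1)$.*

*(ii) If $\operatorname{tr}(C_iQ_i)\le d-i+\delta n$ and $\operatorname{tr}(\theta P_i-P_iC_iP_i)_+\le\delta n$ for all $i$, then $\hat u_k(i)\ge u_k(t_i)-K\delta-o(1)$, with $K$ independent of $\delta\in[0,1]$.*

*Proof.* By (A.4), $\hat u_l(i+1)-\hat u_l(i)=\theta\Phi_l(q)/n$. By (A.1) and (A.5), the $q_l$ with $l\le k$ are bounded, and

$$q_l=\frac{1_{\{l=1\}}+\operatorname{tr}(C_iH_i^l)/n}{\operatorname{tr}(C_iQ_i)/n}+o(1).$$

In case (i), $q_l\le\hat u_l(i)/(y-t_i)+o(1)$. Put $D_i=\max_{l\le k}(\hat u_l(i)-u_l(t_i))_+$. On the non-negative orthant, each $\Phi_l$ is locally Lipschitz and non-decreasing in every argument. Comparison with (A.7) gives $D_{i+1}\le D_i+K(D_i+o(1))/n$, and Gronwall's inequality applies.

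In case (ii), $q_l\ge\hat u_l(i)/(y-t_i)-K\delta-o(1)$. Argue in the same way with $\max_{l\le k}(u_l(t_i)-\hat u_l(i))_+$. □

*Proof of Theorem 2(ii) and (iii).* Assume the conditions of Lemma 5(i). Fix $u\in(0,y-1)$, and set $z(t)=u/\varphi_t(u)$ and $h(t)=y-t-u$. Then $\dot z/z=-\theta/h$. By (A.6),

$$G_{i,p}(z(t_i))\ge y-t_i-U(t_i,z(t_i))-o(1)\ge h(t_i)-o(1).$$

Lemma 4 and maximization over $u$ give $\liminf\lambda_n(S)\ge L_\theta(y)$.

Under the conditions of Lemma 5(ii), for $k\ge2$,

$$\theta\lambda_n(S)^{-k}\ge\hat u_k(n)\ge u_k(1)-K\delta-o(1). \tag{A.8}$$

We have $\limsup_ku_k(1)^{1/k}=1/L_\theta(y)$. So $\delta=0$ gives $\limsup\lambda_n(S)\le L_\theta(y)$.

Every model satisfies the first set of conditions with $\theta=\kappa$ after $g$ is divided by $a$. It satisfies the second set with $\theta=1/\kappa$ and $\delta=0$ after $g$ is divided by $b$. This proves (ii).

Model (2), divided by $w_0$, satisfies both sets with $\theta=w_1/w_0$. By continuity, its limits fill the interval in (ii). Constant scalar volatilities fill the interval in (i). This proves (iii).

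If the projections in (2), with $(w_0,w_1)=(1,\kappa)$, are updated only every $\lceil n/J\rceil$ steps, Lemma 5(ii) applies with $\theta=\kappa$ and $\delta=\kappa/J$. Choosing first $k$ and then $J$ in (A.8) proves the remark after the theorem. □

*Proof of Theorem 2(i).* Now let $y>0$ be arbitrary. The upper bound is (A.2).

For the lower bound, the determinant formula for $\det(I-zS_{i+1})/\det(I-zS_i)$ gives $\operatorname{tr}S_{i+1}^k-\operatorname{tr}S_i^k=\Phi_k(q)$, where now

$$q_l=x^\top S_i^{l-1}x/n\ge\operatorname{tr}S_i^{l-1}/n-o(1).$$

The solution of $U=z\big(y+tU/(1-U)\big)$ satisfies $\partial_tU=z^2\partial_zU/(1-U)$. Its coefficients therefore obey $u_1=y$, $u_{k+1}(0)=0$, and $\dot u_{k+1}=\Phi_k(u)$. The argument of Lemma 5 gives $\operatorname{tr}S^k/n\ge u_{k+1}(1)-o(1)$. By (A.6),

$$\limsup_ku_k(1)^{1/k}=\min_{0<u<1}\Big(\frac yu+\frac1{1-u}\Big)=(1+\sqrt y)^2.$$

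Since $d\lambda_1(S)^k\ge\operatorname{tr}S^k$, the claim follows. □

### Appendix A.4 Proof of Theorem 3

Under Assumption 2, the bulk of the spectrum is determined by the realized volatility path, whatever the feedback.

**Lemma 6.** *Fix $\eta>0$. Almost surely, $n^{-1}\operatorname{tr}B\big((S_k+\eta)^{-1}-D_*^{-1}\big)\to0$, uniformly over $k\le n$, over symmetric block-diagonal $B$ with $\|B\|\le1$, and over positive-definite solutions of*

$$D_*=\eta I+\sum_{j<k}\frac{C_j}{n+\operatorname{tr}(C_jD_*^{-1})}. \tag{A.9}$$

*Proof.* Constants may depend on $\eta$. Fix a small $\epsilon$. Take deterministic $\epsilon$-nets, in operator norm, of the matrices $B$ and of the block-diagonal $D$ with $\eta I\preceq D\preceq(\eta+\kappa)I$. Each net has at most $(K/\epsilon)^{dm_d}=e^{o(n^2)}$ points.

For each $D$ in the net, define the adapted matrices

$$D_0=D,\qquad R_i=(S_i+D_i)^{-1},\qquad D_{i+1}=D_i-\frac{C_i}{n+x^\top R_ix},$$

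up to the first $\tau$ with $\lambda_d(D_\tau)<\eta/2$. Let $i<\tau$. The matrix $(S_{i+1}+D_i)^{-1}$ differs from $R_i$ by the rank-one term $-R_ixx^\top R_i/(n+x^\top R_ix)$, which has bounded norm. Expanding also in $D_{i+1}-D_i=O(1/n)$ gives

$$\operatorname{tr}B(R_{i+1}-R_i)=-\frac{\varepsilon_i(R_iBR_i)}{n+x^\top R_ix}+O(1/n),$$

and the left side is always $O(1)$.

Call step $i<\tau$ bad for $(D,B)$ if $|\varepsilon_i(R_i)|$ or $|\varepsilon_i(R_iBR_i)|$ exceeds $\epsilon n$. By (A.1) and successive conditioning, the probability of more than $\epsilon n$ bad steps is at most $2^n(4e^{-c\epsilon^2n})^{\epsilon n}$. This allows a union bound over both nets. So almost surely, for large $n$, all $D$ in the net, all $i\le\min(\tau,n)$, and all $B$ as in the lemma,

$$|\operatorname{tr}B(R_i-D^{-1})|\le K\epsilon n. \tag{A.10}$$

Taking $B=C_i/\kappa$ shows that $|x^\top R_ix-\operatorname{tr}(C_iD^{-1})|\le K\epsilon n$ at all but $\epsilon n$ steps.

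Given $k$ and $D_*$, now choose $D$ in the net within $\epsilon$ of $D_*$. For $i\le\min(\tau,k)$, the recursion and (A.9) give

$$\Big\|D_i-\eta I-\sum_{i\le j<k}\frac{C_j}{n+\operatorname{tr}(C_jD_*^{-1})}\Big\|\le K\epsilon.$$

For small $\epsilon$, this forces $\tau>k$ and $\|D_k-\eta I\|\le K\epsilon$. Apply (A.10) with $i=k$, and let $\epsilon\to0$. □

**Lemma 7.** *Let $y>1$. Let $v(t)$ be continuous and positive on $[0,1]$, and suppose $z(t)=y/(1+v(t))-t/v(t)>0$. Then $G_{i,p}(z(t_i))\ge z(t_i)v(t_i)-o(1)$ for every $p$.*

*Proof.* Work on the event where (A.5) holds and Lemma 6 holds for all rational $\eta$. It suffices to verify the bound along a further subsequence of any subsequence with $i/n\to t$. Write $v=v(t)$ and $z_0=z(t)$.

*Step 1: a real solution.* For $E\succeq0$ with $\operatorname{tr}E=n(1+v)$, put $e_j=\operatorname{tr}(C_jE)/n\ge1+v$. Consider the map

$$E\mapsto\Big(z_1I+\frac1n\sum_{j<i}\frac{C_j}{e_j-1}\Big)^{-1},$$

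where $z_1$ is the unique real number making the image positive definite with trace $n(1+v)$. The map is continuous, so by Brouwer's theorem it has a fixed point $E$. Taking the trace of $E^{-1}E$ gives

$$\frac dn=z_1(1+v)+\frac1n\sum_{j<i}\frac{e_j}{e_j-1}\le(1+v)\Big(z_1+\frac{t_i}v\Big).$$

Thus $z_1\ge z_0-o(1)$. Define

$$\mathcal T_z(F)=\Big(I+\frac1n\sum_{j<i}\frac{C_j}{\operatorname{tr}(C_jF)/n-z}\Big)^{-1}.$$

Then $F_1=z_1E$ is a fixed point of $\mathcal T_{z_1}$, with denominators $h_j=z_1(e_j-1)>0$.

*Step 2: analytic continuation.* Write $\operatorname{Re}F$ for the Hermitian part of $F$. We claim that for $\operatorname{Re}z\le z_1$, the map $\mathcal T_z$ preserves the set $\{F:\operatorname{Re}F\succeq F_1,\ \|F\|\le1\}$.

For such $F$, the denominators $\alpha_j$ satisfy $\operatorname{Re}\alpha_j\ge h_j$. Hence the matrix being inverted has Hermitian part at least $I$, which gives $\|\mathcal T_z(F)\|\le1$. Also $|2/\alpha_j-1/h_j|\le1/h_j$. By the Cauchy–Schwarz inequality, $V=F_1^{1/2}\mathcal T_z(F)^{-1}F_1^{1/2}$ then satisfies $\|2V-I\|\le1$. This is equivalent to $\operatorname{Re}V^{-1}\succeq I$, which proves the claim.

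The iterates of $\mathcal T_z$ starting from $F_1$ are therefore analytic and bounded on $\operatorname{Re}z<z_1$. For real $z$ they increase, because $\mathcal T_z$ preserves order. By Vitali's theorem they converge to an analytic fixed point $F(z)$. The function $J_n(z)=\operatorname{tr}(C_iF(z))/n$ is bounded by $\kappa d/n$. For real $z$, it is real and at least $\operatorname{tr}F_1/n=z_1(1+v)$.

*Step 3: comparison with $S_i$.* Let $\mu_n$ be the measure defined by $\int\phi\,d\mu_n=\operatorname{tr}(C_i\phi(S_i))/n$. Along a further subsequence, $\mu_n\to\mu$ weakly, and $J_n\to J$ locally uniformly on $\operatorname{Re}z<z_0$. The matrix $\eta F(-\eta)^{-1}$ solves (A.9) with $k=i$. By Lemma 6 and the identity theorem,

$$J(z)=\int\frac z{z-s}\,\mu(ds)\qquad(\operatorname{Re}z<z_0,\ z\notin[0,\infty)).$$

Since $J$ is analytic and real on $(0,z_0)$, Stieltjes inversion gives $\mu((0,z_0))=0$. For $0<z<z_0$ we obtain

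$$\mu(\{0\})-\sum_{k\ge1}z^k\int_{s>0}s^{-k}\mu(ds)=J(z)\ge z_0(1+v).$$

Truncate the sum at $p$ and let $z\uparrow z_0$. By (A.5), the mass at zero and the negative moments of $\mu_n$ converge to those of $\mu$. Hence $\lim G_{i,p}(z(t_i))\ge z_0v$. □

*Proof of Theorem 3(i).* For $v_0\ge0$ and $v>v_0$, put

$$t(v)=y\int_{(v_0/v)^{1/(\kappa-1)}}^1\Big(\frac{vs^{\kappa-1}}{1+vs^{\kappa-1}}\Big)^2ds,\qquad\text{so that}\qquad t(v)<\frac{yv^2}{(1+v)^2}. \tag{A.11}$$

This function increases from $0$ to $y$. The substitution $u=vs^{\kappa-1}$ shows that $(\kappa-1)t'(v)=yv/(1+v)^2-t/v$.

Let $v(t)$ be its inverse, and put $z(t)=y/(1+v)-t/v$ and $h=zv$. By (A.11), $z>0$. Moreover,

$$\dot z=-\frac1v-\dot v\Big(\frac y{(1+v)^2}-\frac t{v^2}\Big)=-\frac\kappa v=-\frac{\kappa z}h .$$

For $v_0>0$, Lemmas 7 and 4 give $\liminf\lambda_n(S)\ge z(1)$. As $v_0\downarrow0$, $z(1)\to L^B_\kappa(y)$.

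By (A.11), the solution $v$ of (4) exceeds $1/(\sqrt y-1)$, which is the unique maximizer of $y/(1+v)-1/v$. This gives $L_\kappa^B(y)<(\sqrt y-1)^2$, and also $(y-1)v\ge2$. As $y\downarrow1$, it follows that

$$L^B_\kappa(y)=\frac{(y-1)v-1}{v(1+v)}\asymp\frac{y-1}v,\qquad y-1\asymp\int_0^1\frac{ds}{1+vs^{\kappa-1}}.$$

The integral has order $v^{-1}$, $v^{-1}\log v$, or $v^{-1/(\kappa-1)}$, according as $\kappa<2$, $\kappa=2$, or $\kappa>2$. The three rates follow. □

*Proof of Theorem 3(ii).* By Brouwer's theorem, (A.9) with $k=d$ has a solution. Put $s=\operatorname{tr}D_*^{-1}/n$ and $e_j=\operatorname{tr}(C_jD_*^{-1})/n\ge s$. Multiplying (A.9) by $D_*^{-1}$ and taking traces gives

$$\eta s=\frac1n\sum_{j<d}\frac1{1+e_j}\le\frac1s .$$

By Lemma 6, $\operatorname{tr}(A_d+n\eta)^{-1}\le2\eta^{-1/2}$ for large $n$. Apply Lemma 3 with $j=d$, $z_0=-n\eta$, $\phi=\eta^{-1/2}$, and $\sigma$ a small constant depending on $\kappa$. This gives

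$$\liminf\lambda_d(S)\ge-\eta+\sigma^2(1-y)\sqrt\eta/20.$$

Take $\sqrt\eta=\sigma^2(1-y)/40$. □

*Proof of Theorem 3(iii).* For a unit vector $e$, let $\Pi(e)$ be the projection onto the span of the restrictions of $e$ to the blocks. It is block diagonal, has rank $o(d)$, and fixes $e$.

*The case $y>1$.* Write $l_i=\lambda_i(S_i)$, with unit eigenvector $e_i$. Let $g=I$ on the first interval, and $g=I+(\kappa-1)\Pi(e_i)$ on $[t_i,t_{i+1})$ for $i\ge1$. Then the variables $\zeta_i=e_i^\top x_{i+1}$ are i.i.d. $N(0,\kappa)$.

Take $v$, $z$, and $h$ as in the proof of (i), with $v_0=0$. They extend continuously to $t=0$, with $z(0)=y$. Take $\theta=1$ in the definition of $\varphi_t$, and put $u=y/(1+v(t))$. Then $u/\varphi_t(u)=z(t)$. By (A.11), the map $u'\mapsto u'/\varphi_t(u')$ is strictly increasing on $[0,u]$. So (A.6) gives $U(t,z(t))=u=y-t-h(t)$.

Fix $\epsilon>0$. Lemma 5(ii) applies with $\theta=1$ and any $\delta>0$. By Dini's theorem, there is therefore $p$ such that $G_{i,p}(z(t_i))\le h(t_i)+\epsilon$ for all $i$ and large $n$.

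Almost surely $l_{i+1}<l_i$ and $\Theta_i(l_{i+1})=0$. Suppose $l_{i+1}\ge z(t_i)$. Isolate the contribution of $e_i$ in (A.3), bound the other terms by their truncated series at $z(t_i)$, and use (A.1). This gives

$$\frac{\zeta_i^2\,l_{i+1}}{n(l_i-l_{i+1})}\le G_{i,p}(z(t_i))+o(1)\le h(t_i)+2\epsilon,\qquad\text{so}\qquad \frac{l_i}{l_{i+1}}\ge1+\frac{\zeta_i^2}{n(h(t_i)+2\epsilon)}.$$

Let $j$ be the last index with $l_j<z(t_{j-1})$, or $j=1$ if there is none. Since $l_1\to y$, in either case $l_j\le z(t_j)+o(1)$. Sum the logarithms from $j$ to $n-1$, using the law of large numbers uniformly in $j$:

$$\log l_n\le\log z(t_j)-\int_{t_j}^1\frac{\kappa\,dt}{h+2\epsilon}+o(1)\le\log z(1)+\int_0^1\Big(\frac\kappa h-\frac\kappa{h+2\epsilon}\Big)dt+o(1).$$

As $\int_0^1\kappa/h\,dt=\log(y/z(1))$ is finite, the last integral vanishes as $\epsilon\to0$. Together with (i), this gives $l_n\to L^B_\kappa(y)$.

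*The case $y<1$.* Let $k=\lfloor\delta n\rfloor$ for a small $\delta$, and let $g=I$ up to $t_{n-k}$. Let $l$ be the smallest eigenvalue of $S_{n-k}$, with unit eigenvector $e$. Afterwards, set $g=\kappa I-(\kappa-1)\Pi(e)$. Let $\mathcal Z_2$ collect the last $k$ increments. For $\eta>0$, put

$$R=(I-ee^\top)(S_{n-k}-l+\eta)^{-1},\quad s=\frac{\operatorname{tr}(gR)}n,\quad\alpha=\frac1{1+s},\quad\xi=\mathcal Z_2^\top e,\quad M=\mathcal Z_2^\top R\mathcal Z_2 .$$

Since $ge=e$ and $Re=0$, the vector $\xi$ is conditionally $N(0,I/n)$ and independent of $M$. The vector $e-\alpha R\mathcal Z_2\xi$ has norm at least one. Evaluating the quadratic form of $S-l\succeq0$ at it gives

$$\lambda_d(S)-l\le\alpha^2\xi^\top M\xi+\|(I-\alpha M)\xi\|^2.$$

We have $\mathbb E_{n-k}\operatorname{tr}M=ks$ and $\mathbb E_{n-k}\operatorname{tr}M^2=ks^2+k(k+1)\operatorname{tr}((gR)^2)/n^2$. Therefore

$$\mathbb E_{n-k}\lambda_d(S)\le l+\frac\delta{1+s}+\frac{K\delta^2}{\eta^2}+o(1).$$

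Conditionally, $\sqrt{\lambda_d(S)}$ is a $\sqrt{\kappa/n}$-Lipschitz function of standard Gaussian variables. The same bound thus holds almost surely for $\lambda_d(S)$ itself.

Put $s_0=\sqrt y/(1-\sqrt y)$. This is $y$ times the Stieltjes transform of the Marchenko–Pastur law at its lower edge. By the classical theorems for Wishart matrices,

$$l\to(\sqrt{1-\delta}-\sqrt y)^2=(1-\sqrt y)^2-\frac\delta{1+s_0}+O(\delta^2),$$

and $s=\kappa\operatorname{tr}R/n+o(1)$ tends to $\kappa s_0$ as $n\to\infty$, $\delta\to0$, and $\eta\to0$, in this order. Since $\kappa s_0>s_0$, choosing first $\eta$ and then $\delta$ small gives the strict inequality. □

### Appendix A.5 Proof of Theorem 4

*Proof of Theorem 4.* Let $T=(\beta,\Gamma_0^{1/2})$ and $\Sigma_0=TT^\top\succeq I$. The matrix $\Sigma_0^{-1/2}T$ has orthonormal rows, so $\Sigma_0^{-1/2}Y$ satisfies Assumption 1. Its realized covariance matrix $\tilde S$ obeys $\lambda_k(\widehat\Sigma)\ge\lambda_k(\tilde S)$.

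(i) Let $\mathcal X$ be the matrix of increments of $X$. Lemma 1(i) and Gordon's bound give $\|\mathcal Z\|^2=O_p(\omega)$. By Theorem 1 and (A.2), the singular values of $\mathcal X$ and their inverses are $O_p(1)$. As $\omega\ge N/n$, condition (5) implies $\pi_r/\omega\to\infty$.

By Weyl's inequality, $\lambda_j(\widehat\Sigma)$ is of exact order $\pi_j$ in probability for $j\le r$, and $\lambda_{r+1}(\widehat\Sigma)=O_p(\omega)$. The eigenvalue ratio at $j=r$ is therefore at least of order $\pi_r/\omega$. For $j<r$ it is $O_p(\pi_j/\pi_{j+1})$. For $r<j\le r_{\max}$ it is at most $\lambda_{r+1}(\widehat\Sigma)/\lambda_{r_{\max}+1}(\tilde S)$, which is $O_p(\omega/\underline\lambda_{r_{\max}+1})$ by Theorem 1. Condition (5) now gives consistency.

(ii) We have $\Sigma\preceq b\Sigma_0$ and $\widehat\Sigma\succeq\lambda_d(\tilde S)\Sigma_0$, so Theorem 1 gives the first bound. Also $\widehat\Sigma\succeq\lambda_{d+r}(\bar S)\Sigma_0$, where $\bar S$ is the realized covariance matrix of the stacked process. The second bound follows from Theorem 3(ii), whose proof also covers $\kappa=1$. □
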